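# Distributed Labeling for Euclidean Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euclidean $(k,z)$-clustering in the coordinator model when each of the $s$ sites must output the cluster labels of its own points. Cohen-Addad, Wang, Woodruff and Zhou (2026) showed that, with many sites, the coordinator can learn $(1+\varepsilon)$-approximate centers for $\tilde O(k)$ bits per site. Their protocol never tells the sites these centers. We show that labeling costs $\tilde\Theta(k\min\{d,\varepsilon^{-2}\})$ bits per site, so it cannot share this saving. More generally, we determine the cost when $t$ extra labels are allowed. For every constant $z\ge1$ and $s\ge\mathrm{poly}(1/\varepsilon)$, the communication complexity is
$$\tilde\Theta\Big(sk\cdot\min\Big\{d,\ \frac1{\varepsilon(\varepsilon+\beta)}\Big\}\Big),\qquad \beta=\min\Big\{1,\ \frac{t}{k\min(k,s)}\Big\},$$
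provided that $t\le sk/\mathrm{polylog}$ and the factor multiplying $sk$ is at least polylogarithmic. Thus extra labels can save a factor of $1/\varepsilon$, and for $s\ge k$ the saving begins only at $\varepsilon k^2$ extra labels. The lower bound holds for any number of rounds.

## 1 Introduction

A clustering divides a dataset into groups of nearby points. For a multiset $X$ of $n$ points in $[\Delta]^d$ and a constant $z\ge1$, the cost of a labeling $\Lambda$ of $X$ is
$$\mathrm{cost}(\Lambda)=\sum_{\lambda}\ \min_{c\in\mathbb R^d}\ \sum_{x:\Lambda(x)=\lambda}\|x-c\|^z .$$
Euclidean $(k,z)$-clustering asks for a labeling with $k$ labels of minimum cost, which we denote by $\mathrm{OPT}$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

In the coordinator model, $X$ is split into parts $X_1,\ldots,X_s$ held by $s$ sites, each with a private channel to a coordinator. Early protocols exchange at least $k$ points with every site [BEL13], and random projections reduce the size of each point [CEMMP15, MMR19]. Lower bounds were first studied in [Zha15], and $\Omega(sk)$ bits are necessary even for constant-factor approximation [CSWZ16, ABBWW19]. Recently, Cohen-Addad, Wang, Woodruff and Zhou [CWWZ26] gave the coordinator a $(1+\varepsilon)$-coreset using $\tilde O(sk+dk\,\mathrm{poly}(1/\varepsilon))$ bits. Neither $d$ nor $1/\varepsilon$ multiplies $s$ in this bound, because the sites see only coarse sketches of a constant-factor solution.

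Centers are usually regarded as a description of the clustering, since each point goes to its nearest center. After the protocol of [CWWZ26], however, the coordinator has the centers and the sites have the points, so no party can carry out this assignment. We therefore ask:

*How much communication is needed for every site to know the clusters of its own points?*

### 1.1 Our Contributions

**The labeling problem.** Each site outputs a label in $[k+t]$ for each of its points. With probability at least $2/3$, the resulting labeling of $X$ must cost at most $(1+\varepsilon)\mathrm{OPT}$. The benchmark always uses $k$ labels, so $t>0$ is the usual bicriteria relaxation [ADK09, CSWZ16]. With $sk$ labels the problem is trivial, since each site can cluster its own data with its own labels. Throughout, we write
$$P=k\min(k,s),\qquad \beta=\min\{1,t/P\},\qquad M=\min\Big\{d,\frac1{\varepsilon(\varepsilon+\beta)}\Big\}.$$

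**Theorem 1.1 (Labeling protocol, informal).** *The labeling problem can be solved with $\tilde O(skM+k\,\mathrm{poly}(1/\varepsilon))$ bits.*

**Theorem 1.2 (Labeling lower bound, informal).** *Let $s,k\ge2$, $t\le sk/\mathrm{polylog}$ and $M\ge\mathrm{polylog}$. Every protocol for the labeling problem uses $\tilde\Omega(skM)$ bits.*

The formal statements are Theorems 4.7 and 5.4. The additive term in Theorem 1.1 pays for finding centers, and we do not claim that it is optimal. It is dominated once $s\ge\varepsilon^{-3-\max(2,z)}$. Figure 1 shows the resulting tradeoff.

| Extra labels | Bits per site |
|---|---|
| $0\le t\le\varepsilon P$ | $\tilde\Theta(k/\varepsilon^2)$ |
| $\varepsilon P\le t\le P$ | $\tilde\Theta(kP/(\varepsilon t))$ |
| $t\ge P$ | $\tilde\Theta(k/\varepsilon)$ |
| $t\ge(s-1)k$ | $0$ |

*Figure 1: The cost of labeling with many sites in high dimension. The first three rows assume the hypotheses of Theorem 1.2. Giving the centers to the coordinator alone costs $\tilde\Theta(k)$ bits per site [CSWZ16, CWWZ26].*

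For $t=0$, the upper bound follows directly from known results: reduce the dimension [MMR19], run [CWWZ26], and send the centers to all sites. Our contributions are the improvement for larger $t$ and the lower bound along the whole tradeoff, including $t=0$. We know of no earlier lower bound above $sk$ for this problem.

The closest work is by Indyk and Wagner [IW18], who show that $\tilde\Theta(k/\varepsilon^2)$ is the right size for a sketch of $k$ points that supports approximate nearest neighbor queries. Their lower bound concerns one-way communication, and each answer must be one of the prescribed points. Here the parties may interact, choose their own clusters, and use additional ones. Local output requirements also drive the lower bounds of [BIPP17] in the $k$-machine model.

**Technical and algorithmic novelties.** Our protocols use the fact that a point can be hard to label only if some additional center would serve it much better. We give two families of such centers, of sizes $k^2$ and $sk$, neither of which has to be transmitted. Our lower bound shows that no other use of the extra labels is substantially better.

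Several ingredients are borrowed. Using a site's own points as side information is also the idea behind the encoding in [CWWZ26]. Lemma 4.5 combines Maurey's sampling argument (cf. [IKI94]) with first-order optimality (cf. [Cla10]). The hard instance represents an edge by the sum of its endpoints, as in [ACKS15], and its analysis uses the data processing inequality of [HLPS19].

## 2 Preliminaries

Constants may depend on $z$, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $s,k,n,d,\Delta,1/\varepsilon$. We write $\mathrm{cost}(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^z$. Protocols may use public coins and unbounded local computation. Messages are self-delimiting, and a site acts only on its input, the coins, and the bits on its own channel.

We use the following results.

**Theorem 2.1 ([CWWZ26]).** *Using $\tilde O(sk+dk/\varepsilon^{2+\max(2,z)})$ bits, the coordinator can obtain a weighted set that, with probability $0.96$, approximates $\mathrm{cost}(X,C)$ within a factor $1\pm\varepsilon$ for all sets $C$ of $k$ centers.*

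**Theorem 2.2 ([MMR19]).** *A scaled random sign matrix with $O(\varepsilon^{-2}\log(k'/\varepsilon))$ rows preserves the costs of all labelings of $X$ with $k'$ labels within a factor $1+\varepsilon$, with probability $0.99$.*

**Fact 2.3 ([Ach03] and polarization).** *Fix $\tau\le1/2$ and a list of $Q\ge2$ pairs of vectors. With probability $0.99$, a scaled random sign matrix $S$ with $O(\tau^{-2}\log Q)$ rows preserves all their squared norms within a factor $1\pm\tau$, and satisfies $|\langle Sv,Sv'\rangle-\langle v,v'\rangle|\le\tau\|v\|\|v'\|$ for every listed pair.*

We call $\langle Sv,Sv'\rangle\pm2\tau\|Sv\|\|Sv'\|$ the *upper* and *lower estimates* of $\langle v,v'\rangle$. On the event of Fact 2.3 they enclose the true value, and each is within $4\tau\|v\|\|v'\|$ of it.

**Theorem 2.4 ([HLPS19]).** *Let Alice hold $U$ and Bob hold $V$, where the coordinate pairs $(U_i,V_i)$ are i.i.d. centered Gaussian pairs with correlation $\theta$. Let $\Pi$ be the transcript of an interactive protocol with private coins. Let $\mathsf P$ be the law of $(\Pi,V)$, and let $\bar{\mathsf P}$ be its law when the same protocol runs on independent inputs with the same marginals. Then*
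$$D_{\mathrm{KL}}(\mathsf P\,\|\,\bar{\mathsf P})\le\theta^2H(\Pi),$$
*where the entropy is taken under the correlated inputs.*

## 3 Technical Overview

**Why the direct approaches fall short.** Suppose that the sites receive the centers in a sketch of dimension $\tilde O(1/\tau^2)$. A point at distance $r$ from its center may then be assigned to another center at distance $\delta$ from the correct one. Its squared distance grows by up to $\tau\delta r$, which seems to force $\tau\approx\varepsilon$. Computing a solution with more centers does not obviously help: its cost may be no lower, and there are more centers to send.

Hard instances for nearest neighbor search do not directly give our lower bound either. If the query points are nearly orthogonal to all the centers, a single extra cluster at the origin serves them all better.

**Paying for mistakes.** The midpoint of the two confused centers improves the squared distance by $\delta^2/4$. If we collect a $\beta$ fraction of these improvements, the net loss is
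$$O(\tau\delta r)-\Omega(\beta\delta^2)=O(\tau^2r^2/\beta).$$
Hence $\tau^2=\varepsilon\beta$ suffices. There are at most $k^2$ midpoints, which gives $\beta=t/k^2$.

For $s<k$, each site instead approximates every center by an average of its own points and uses the sketch only for the residual. A residual of length $\delta$ again causes a loss of $O(\tau\delta r)$. A duality argument then supplies a private center that gains about $\delta^2$. There are $sk$ private centers, which gives $\beta=t/(sk)$.

**The lower bound.** We fix $k$ heavy random centers and give each site points that are almost tied between the endpoints of the edges of a matching. The matchings cover $\Theta(P)$ distinct edges. An extra cluster can absorb the points on a few edges, but any larger cluster is cheap only if most of its points prefer the same center. A good labeling therefore reveals most preferences. Each preference is the sign of a correlation of order $\sqrt{\varepsilon(\varepsilon+\beta)}$, and Theorem 2.4 limits how quickly such signs can be learned.

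## 4 Labeling Protocols in the Coordinator Model

In Sections 4.1–4.3, we assume that $t\ge1$ and $\varepsilon\le1/4$. We also assume that the coordinator holds $k$ centers $C$ with $\tilde O(1)$-bit coordinates and $\mathrm{cost}(X,C)\le(1+O(\varepsilon))\mathrm{OPT}$. We set $\tau=\sqrt{\varepsilon\beta}$.

### 4.1 Certificates and Spare Centers

Let $\mathcal P$ be a public set of $P$ names. Each name $p$ will stand for a *spare center* $c_p$. We first show how to choose the names that receive labels. The proof appears in Appendix A.

**Lemma 4.1.** *Suppose that every point has a name in $\mathcal P$ and a nonnegative $\tilde O(1)$-bit integer weight, both known to its site. With $\tilde O(s)$ bits, the sites can agree on at most $t$ names that carry at least a $10^{-5}\beta$ fraction of the total weight, with probability $0.99$.*

**Definition 4.2.** Let $r=\mathrm{dist}(x,C)$. A *certificate* for $x$ consists of a center $c(x)\in C$, identified by its index, a name $p(x)$, and numbers $q,\hat R\ge0$. We require that, for some $R\in[\hat R/2,2\hat R]$ and $\delta\in[0,3r]$:

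1. $\|x-c(x)\|\le R$, and $\|x-c_{p(x)}\|^2\le R^2-q$ if $q>0$;
2. $R^2\le r^2+O(\tau\delta r)$ and $q\ge\delta^2/8-O(\varepsilon r^2)$.

**Lemma 4.3.** *If every site knows certificates for its points, then $\tilde O(s)$ further bits give a labeling with $k+t$ labels and cost at most $(1+O(\varepsilon))\mathrm{OPT}$, with probability $0.99$.*

*Proof.* Give $x$ the weight $w=2^{-1-|z-2|}q\hat R^{z-2}$ if $q>0$, and $w=0$ otherwise. If $q>0$, then $w\le qR^{z-2}/2$. Since $(1-u)^{z/2}\le1-u/2$ on $[0,1]$, this gives $\|x-c_{p(x)}\|^z\le R^z-w$.

Select names by Lemma 4.1. A point takes the label $p(x)$ if that name is selected and $q>0$, and takes the label of $c(x)$ otherwise. The total cost is at most $\sum_x(R_x^z-10^{-5}\beta w_x)$.

We have $r\le R=O(r)$, so points with $r=0$ contribute nothing. For the other points, the second condition gives
$$R^z-10^{-5}\beta w\le r^z\Big(1+O\big(\tau\tfrac\delta r\big)-\Omega\big(\beta\tfrac{\delta^2}{r^2}\big)+O(\varepsilon)\Big)\le r^z\big(1+O(\tau^2/\beta+\varepsilon)\big).$$
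Now sum over $x$ and use $\tau^2/\beta=\varepsilon$.

To apply Lemma 4.1, we round the weights down to multiples of $\varepsilon2^{-z}/n$. If $\mathrm{OPT}>0$, then $\mathrm{OPT}\ge2^{-z}$ because the points are integral, so rounding adds at most $\varepsilon\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, every $R_x$ is zero. ∎

### 4.2 Midpoints

Suppose that $k\le s$. We take $\mathcal P=[k]^2$, and a pair stands for the midpoint of the corresponding centers.

**Lemma 4.4.** *Sending $\tilde O(k/\tau^2)$ bits to each site provides certificates for all points, with probability $0.99$.*

*Proof.* The coordinator sends $Sc$ for every $c\in C$. Here $S$ satisfies Fact 2.3 for the $O(nk^2)$ pairs that can occur below.

Fix $x$, and let $c^*$ be its nearest center. The site chooses $c=c(x)$ to minimize $\hat R=\|S(x-c)\|$. Put $R=\|x-c\|\le2r$ and $\delta=\|c-c^*\|\le3r$. Then
$$R^2-r^2=\langle c^*-c,\ 2x-c-c^*\rangle .$$
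The sketched version of this inner product is nonpositive, so $R^2\le r^2+3\tau\delta r$.

For each $c'\in C$, we have
$$R^2-\Big\|x-\frac{c+c'}2\Big\|^2=\Big\langle c'-c,\ x-\frac{3c+c'}4\Big\rangle .$$
The site lets $q$ be the largest lower estimate of this quantity over $c'$, and lets $p(x)$ name the corresponding midpoint. Taking $c'=c$ shows that $q\ge0$, and the first condition holds.

For $c'=c^*$, the true value is $(R^2-r^2)/2+\delta^2/4\ge\delta^2/4$, and the second vector has norm at most $2r$. Therefore
$$q\ge\delta^2/4-8\tau\delta r\ge\delta^2/8-128\tau^2r^2.$$
Since $\tau^2\le\varepsilon$, the second condition holds. ∎

### 4.3 Private Centers

Suppose that $s<k$. We take $\mathcal P=[s]\times[k]$, and each site chooses its own $k$ spare centers. Let $\mathrm{Avg}(Y)$ be the set of averages of $\lceil1/\varepsilon\rceil$ points of $Y$, with repetition allowed. The next lemma shows that a center far from all such averages can be improved for all nearby points at once.

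**Lemma 4.5.** *Let $Y$ be finite and nonempty, let $c\in\mathbb R^d$, and let $\delta=\mathrm{dist}(c,\mathrm{Avg}(Y))$. There is a point $c^\circ$ such that*
$$\|x-c^\circ\|^2\le(1+\varepsilon)\|x-c\|^2-\delta^2\qquad\text{for all }x\in Y.$$

*Proof.* Write $v_x=x-c$. Choose a probability vector $\lambda$ on $Y$ that minimizes
$$\Psi=\|u\|^2+\varepsilon\sum_x\lambda_x\|v_x\|^2,\qquad\text{where } u=\sum_x\lambda_xv_x .$$
The average of $\lceil1/\varepsilon\rceil$ vectors $v_x$ drawn independently from $\lambda$ has expected squared norm at most $\Psi$. Hence $\delta^2\le\Psi$.

At the minimum, every partial derivative is at least the $\lambda$-average of the partial derivatives. That is,
$$2\langle u,v_x\rangle+\varepsilon\|v_x\|^2\ge\|u\|^2+\Psi .$$
This rearranges to $\|v_x-u\|^2\le(1+\varepsilon)\|v_x\|^2-\Psi$. Take $c^\circ=c+u$. ∎

**Lemma 4.6.** *Sending $\tilde O(k/\tau^2)$ bits to each site provides certificates for all points, with probability $0.98$.*

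*Proof.* There are at most $kn^{\lceil1/\varepsilon\rceil}$ vectors $c-a$ with $c\in C$ and $a\in\bigcup_i\mathrm{Avg}(X_i)$. By Fact 2.3, a matrix $S_0$ with $\tilde O(1/\varepsilon)$ rows preserves their squared norms within a factor $2$. The coordinator sends $S_0c$ and $Sc$ for each $c\in C$, where $S$ is an independent sketch of accuracy $\tau$. Once $S_0$ is fixed, only $O(nk)$ pairs matter for $S$.

Fix a nonempty site $i$, and let $\delta_c=\mathrm{dist}(c,\mathrm{Avg}(X_i))$. Note that $\delta_c\le\|x-c\|$ for all $x\in X_i$. The site chooses $\hat c\in\mathrm{Avg}(X_i)$ to minimize $\hat\delta_c^2=\frac12\|S_0(c-\hat c)\|^2$. Then $\delta_c/2\le\hat\delta_c\le\delta_c$ and $\|c-\hat c\|\le2\delta_c$.

In the identity
$$\|x-c\|^2=\|x-\hat c\|^2+\langle\hat c-c,\ 2x-c-\hat c\rangle,$$
the site knows the first term exactly. It replaces the second term by its upper estimate and calls the result $R(x,c)^2$. Since $\|2x-c-\hat c\|\le4\|x-c\|$,
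$$\|x-c\|^2\le R(x,c)^2\le\|x-c\|^2+32\tau\delta_c\|x-c\| .$$

For each $c$, the site now chooses a spare center $c^\circ$ satisfying
$$\|x-c^\circ\|^2\le(1+\varepsilon)R(x,c)^2-\hat\delta_c^2\qquad\text{for all }x\in X_i .$$
The site knows all these constraints, and Lemma 4.5 shows that they are feasible.

For a point $x$, let $c(x)$ minimize $R(x,c)$, and let $R=\hat R$ be the minimum. Let $p(x)$ name the nearest spare center of the site, and set $q=\max\{0,R^2-\|x-c_{p(x)}\|^2\}$. The first condition holds by construction. For the second, take $\delta=\delta_{c^*}\le r$, where $c^*$ is the center nearest to $x$. Then $R^2\le r^2+32\tau\delta r$, and
$$q\ge r^2-(1+\varepsilon)(r^2+32\tau\delta r)+\delta^2/4\ge\delta^2/8-O(\varepsilon r^2).\qquad∎$$

### 4.4 The Full Protocol

> **Algorithm: labeling with $k+t<sk$ labels**
>
> 1. Reduce the dimension to $d'=\min\{d,O(\varepsilon^{-2}\log(sk/\varepsilon))\}$ with a public sign matrix, skipping this step if $d'=d$.
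> 2. Run Theorem 2.1. The coordinator computes optimal centers $C$ for the coreset and rounds them.
> 3. If $\beta\le\varepsilon$ or $d\le1/(\varepsilon\beta)$, send $C$ to all sites and label each point by its nearest center.
> 4. Otherwise, obtain certificates by Lemma 4.4 if $k\le s$, or by Lemma 4.6 if $s<k$. Label the points by Lemma 4.3.

**Theorem 4.7.** *For every constant $z\ge1$, the labeling problem can be solved using*
$$\tilde O\Big(skM+\frac{k\min\{d,\varepsilon^{-2}\}}{\varepsilon^{2+\max(2,z)}}\Big)\ \text{bits.}$$

*Proof.* We may assume $k+t<sk$. By Theorem 2.2, applied with $k'=k$ and $k'=k+t$, it suffices to label the projected points. After rescaling, these are integer points with $\tilde O(1)$-bit coordinates.

In Step 2, we move the centers into the box containing the grid and round them to a polynomially fine refinement of that grid. If $\mathrm{OPT}=0$, every data point is a center and remains one. Otherwise $\mathrm{OPT}\ge2^{-z}$, and rounding increases the cost by a factor of at most $1+\varepsilon$.

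Step 2 accounts for the additive term. Step 3 uses $\tilde O(skd')$ bits and Step 4 uses $\tilde O(sk/(\varepsilon\beta))$ bits. Each of these is $\tilde O(skM)$ in the case where it is executed. All steps succeed together with probability at least $0.9$, and the cost is then at most $(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Lower Bound in the Coordinator Model

Let $s,k\ge2$, and put
$$\ell=\log_2(k+t),\qquad L=\log_2(sk/\varepsilon),\qquad M'=\min\Big\{\frac dL,\frac1{\varepsilon(\varepsilon+\beta)}\Big\}.$$
We choose a small constant $\eta>0$, then a large constant $K_0$, and then a larger constant $K$. We assume that
$$t\le\frac{sk}{K\ell}\qquad\text{and}\qquad M'\ge K\ell.\tag{1}$$

### 5.1 The Hard Distribution

Increasing $\varepsilon$ only makes the problem easier. Keeping $L$ and $M'$ at their original values, we may therefore assume that
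$$K_0L/d\le\varepsilon(\varepsilon+\beta)\le K_0/M'.$$
Define
$$\gamma=\frac\varepsilon\eta,\quad\kappa=\min\Big\{1,\frac{\varepsilon+\beta}\eta\Big\},\quad\rho=\sqrt{\gamma\kappa},\quad\alpha=\sqrt{\gamma/\kappa},\quad m=\Big\lfloor\frac1{8\ell\rho^2}\Big\rfloor .$$
Then $\alpha\rho=\gamma$ and $\varepsilon(\varepsilon+\beta)\le\rho^2\le\varepsilon(\varepsilon+\beta)/\eta^2$. For large $K$, we obtain
$$\rho\le\alpha\le1,\qquad m\ge25,\qquad d\ge K_0L/\rho^2,\qquad 1/\rho^2=\Omega(M').$$

**Anchors.** Draw $g_1,\ldots,g_k$ independently from $\mathcal N(0,I_d/d)$. Site 1 holds $W$ copies of each *anchor* $a_j=\alpha g_j$, where $W$ is set below.

**Probes.** The complete graph on $[k]$ contains $k-1$ edge-disjoint matchings of size $\lfloor k/2\rfloor$. Assign them cyclically to sites $2,\ldots,s$. Each edge is then used by at most $\mu=\lceil(s-1)/(k-1)\rceil$ sites.

A site receives $m$ *probes* for each edge $\{j,j'\}$ of its matching, where $j<j'$. The following choices are independent across sites and edges, and independent of the anchors.

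- Draw $\sigma\in\{\pm1\}^m$ uniformly. Probe $l$ has *head* $j$ and *tail* $j'$ if $\sigma_l=1$, and the reverse otherwise.
- Draw noise vectors $\xi_1,\ldots,\xi_m\in\mathbb R^d$. Independently for each coordinate, their $m$ entries have law $\mathcal N\big(0,(I_m-\frac{\rho^2}2\sigma\sigma^\top)/d\big)$. This is a valid covariance because $m\rho^2\le1$.

A probe with head $h(x)$, tail $h'(x)$ and noise $\xi_x$ is located at
$$x=u_x+\xi_x,\qquad u_x=\alpha g_{h(x)}+(\alpha-\rho)g_{h'(x)} .$$
The covariance is chosen so that a site's input alone says nothing about its signs.

There are $N=(s-1)\lfloor k/2\rfloor m\ge skm/6$ probes. Let $\Sigma\in\{\pm1\}^N$ collect all their signs. We set
$$r_x=\|x-a_{h(x)}\|,\qquad F=\sum_{\text{probes }x}r_x^z,\qquad W=\big\lceil3^{z+1}N(k+t)/(\eta\gamma)^z\big\rceil .$$
Using the anchors as centers shows that $\mathrm{OPT}\le F$. The following concentration bounds are proved in Appendix A.

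**Lemma 5.1.** *With probability $0.99$, for all $j,j'$, all probes $x$, and all sets $T$ of probes,*
$$|\langle g_j,g_{j'}\rangle-\mathbf 1[j=j']|\le\eta\rho,\qquad|\langle g_j,\xi_x\rangle|\le\eta\rho,\qquad0.9\le\|\xi_x\|^2\le1.1,$$
$$\Big\|\sum_{x\in T}\xi_x\Big\|^2\le2|T|+\eta\rho^2|T|^2 .$$

### 5.2 Good Labelings Reveal the Heads

In this subsection, implicit constants do not depend on $\eta$. For a labeling $\Lambda$, let $\lambda_j$ be the most frequent label among the copies of $a_j$, with ties broken in a fixed way.

**Lemma 5.2.** *Assume the event of Lemma 5.1, and let $\Lambda$ have $k+t$ labels and cost at most $(1+2\varepsilon)F$. Then the labels $\lambda_j$ are distinct. Moreover, some map $\phi:[k+t]\to[k]$ with $\phi(\lambda_j)=j$ satisfies $\phi(\Lambda(x))=h(x)$ for at least $0.99N$ probes.*

*Proof.* Lemma 5.1 gives $r_x^2\in[1/2,3]$, as well as
$$r_x^2=\|x\|^2-\alpha^2\pm O(\eta\gamma),\qquad\|x-a_j\|^2\ge r_x^2+2\gamma\,\mathbf 1[j\ne h(x)]-O(\eta\gamma).\tag{2}$$
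Let $c_\lambda$ be an optimal center for label $\lambda$. Define the *excess* of a probe by $e_x=\|x-c_{\Lambda(x)}\|^2-r_x^2$.

**Anchor labels.** At least $W/(k+t)$ copies of $a_j$ have label $\lambda_j$, and the total cost is at most $3^{z+1}N$. Hence $\|c_{\lambda_j}-a_j\|\le\eta\gamma$. The anchors are at least $\alpha$ apart, so the labels $\lambda_j$ are distinct. By (2), every probe with label $\lambda_j$ satisfies
$$e_x\ge\gamma\big(\mathbf 1[h(x)\ne j]-O(\eta)\big).\tag{3}$$

**The other $t$ labels.** For any two probes $x,y$, possibly equal,
$$\langle u_x,u_y\rangle\le\alpha^2-\gamma\,\mathbf 1[h(x)\ne h(y)]+\alpha(\alpha-\rho)\,\mathbf 1[x,y\text{ lie on the same edge}]+O(\eta\gamma).$$
To see this, treat the $g_j$ as orthonormal, which introduces an error of $O(\eta\gamma)$. Distinct edges share at most one vertex. It contributes $\alpha^2$ if it is the head of both probes, and at most $\alpha(\alpha-\rho)=\alpha^2-\gamma$ otherwise. On a common edge, the second shared vertex adds at most $\alpha(\alpha-\rho)$.

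Let $T$ be a nonempty set of probes with a common label. Let $b(T)$ count those whose head differs from a most frequent head in $T$. At least $|T|\,b(T)$ ordered pairs in $T$ have different heads, and at most $m\mu|T|$ lie on a common edge. Adding the noise terms from Lemma 5.1, and using $\rho^2\le\gamma$, gives
$$\frac1{|T|}\Big\|\sum_{x\in T}x\Big\|^2\le\big(\alpha^2+O(\eta\gamma)\big)|T|-\gamma\,b(T)+\alpha(\alpha-\rho)m\mu+2 .$$
Every point $c$ satisfies $\sum_T\|x-c\|^2\ge\sum_T\|x\|^2-\|\sum_Tx\|^2/|T|$. With (2), this yields
$$\sum_{x\in T}e_x\ge\gamma\big(b(T)-O(\eta)|T|-\Gamma\big),\qquad\Gamma=m\mu\Big(\frac1\kappa-1\Big)+\frac2\gamma.\tag{4}$$

We claim that $t\Gamma\le13\eta N$. The first term of $\Gamma$ vanishes if $\kappa=1$. Otherwise $\beta=t/P\le\eta\kappa$. Since $\mu/(s-1)\le4/\min(k,s)$ and $\lfloor k/2\rfloor\ge k/3$, we then have $tm\mu/(\kappa N)\le12\beta/\kappa\le12\eta$. For the second term, $\gamma m\ge\rho^2m\ge1/(16\ell)$. Thus $2t/(\gamma N)\le192\,t\ell/(sk)\le\eta$ by (1).

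**Summing over labels.** Let $T$ now be any set of probes. Define $\phi_T(\lambda_j)=j$, and let $\phi_T$ map each other label to a most frequent head among its probes in $T$. By (3), (4) and the claim,
$$\sum_{x\in T}e_x\ge\gamma\Big(\big|\{x\in T:\phi_T(\Lambda(x))\ne h(x)\}\big|-O(\eta N)\Big).\tag{5}$$
Taking $T=\{x:e_x<0\}$ shows that $\sum_{e_x<0}|e_x|=O(\eta\gamma N)$.

The change in the cost of a probe is $(r_x^2+e_x)^{z/2}-r_x^z$. Since $r_x^2\in[1/2,3]$, this is at least $-O(|e_x|)$ when $e_x<0$, and at least $\Omega(\min\{e_x,1\})$ otherwise. These changes sum to at most $2\varepsilon F=O(\eta\gamma N)$. Therefore
$$\sum_{e_x\ge0}\min\{e_x,1\}=O(\eta\gamma N).$$
The set $T=\{x:e_x\le1\}$ thus omits $O(\eta N)$ probes and has total excess $O(\eta\gamma N)$. By (5), $\phi_T$ errs on $O(\eta N)$ probes in all. This is at most $0.01N$ for small $\eta$. ∎

### 5.3 The Information in the Labels

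**Lemma 5.3.** *Let a protocol use at most $B$ bits on this distribution and output $\Lambda$. Then*
$$I(\Sigma;\Lambda)\le m\rho^2B+N/8 .$$

*Proof.* Fix a site $i\ge2$ with signs $\Sigma_i$. Let $\Pi_i$ be the transcript on its channel, followed by the labels that it outputs. Let $Z$ consist of:

- all coins of the protocol;
- the signs and noise vectors of the other sites;
- the sums $g_j+g_{j'}$ over the matching of site $i$, and the unmatched $g_j$ if $k$ is odd.

For each edge $e=\{j,j'\}$ of the matching, with $j<j'$, put $V_e=(g_j-g_{j'})/\sqrt2$. Then $Z$ is independent of the triple consisting of $V$, $\Sigma_i$ and the noise of site $i$. The probes of site $i$ on $e$ are
$$\big(\alpha-\tfrac\rho2\big)(g_j+g_{j'})+y_l,\qquad y_l=\tfrac\rho{\sqrt2}\,\sigma_lV_e+\xi_l\qquad(l\in[m]).$$
For every value of $\sigma$, the vectors $y_l$ are independent with law $\mathcal N(0,I_d/d)$. The vector $U_e=m^{-1/2}\sum_l\sigma_ly_l$ has coordinatewise correlation $\theta=\rho\sqrt{m/2}$ with $V_e$. The component of $(y_l)_l$ orthogonal to $\sigma$ is independent of $(U_e,V_e)$.

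Fix $Z$ and $\Sigma_i$. Alice, holding $U$, simulates site $i$ by drawing the orthogonal components privately. Bob, holding $V$, knows every $g_j$ and simulates all other parties. Thus $\Pi_i$ is the transcript of a protocol as in Theorem 2.4.

If $U$ and $V$ are made independent, the vectors $y_l$ become i.i.d. and independent of $V$, whatever the signs are. Hence the reference law $\bar{\mathsf P}$ does not depend on $\Sigma_i$. Mutual information is at most the average divergence from any fixed reference law, so
$$I(\Sigma_i;\Pi_i,V\mid Z)\le\theta^2H(\Pi_i\mid\Sigma_i,Z)\le\theta^2H(\Pi_i).$$

The triple $(\Pi_i,V,Z)$ determines $\Lambda$ and the signs of all other sites. The chain rule therefore gives $I(\Sigma;\Lambda)\le\theta^2\sum_{i\ge2}H(\Pi_i)$. The entropy of a random bit string is at most one plus twice its expected length. Hence
$$\sum_{i\ge2}H(\Pi_i)\le2B+(s-1)+N\ell\le2B+2N\ell .$$
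The lemma follows from $\theta^2=m\rho^2/2\le1/(16\ell)$. ∎

We can now prove the lower bound.

**Theorem 5.4.** *For every constant $z\ge1$, there is a constant $K$ such that the following holds. If $s,k\ge2$ and (1) holds, then every protocol for the labeling problem uses*
$$\Omega\Big(sk\min\Big\{\frac d{\log(sk/\varepsilon)},\ \frac1{\varepsilon(\varepsilon+\beta)}\Big\}\Big)$$
*bits on some input with $n,\Delta=\mathrm{poly}(s,k,d,1/\varepsilon)$.*

*Proof.* Each site clips its coordinates to $[-4,4]$ and rounds them to a fine grid. Clipping has no effect on the event of Lemma 5.1. Moving every point by at most $\zeta$ changes $\mathrm{cost}(\Lambda)^{1/z}$ by at most $n^{1/z}\zeta$ for every $\Lambda$. Since $F\ge2^{-z}$ on this event, a polynomially fine grid ensures that a correct output costs at most $(1+2\varepsilon)F$ on the unrounded points.

Lemma 5.2 therefore applies with probability at least $0.65$. Given $\Lambda$, there are at most $k^t$ choices of $\phi$. Each choice confines $\Sigma$ to a Hamming ball of radius $0.01N$. Thus, with probability at least $0.65$, $\Sigma$ lies in a list determined by $\Lambda$ of size at most $k^t2^{0.09N}\le2^{0.1N}$, where we used (1). It follows that
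$$H(\Sigma\mid\Lambda)\le1+0.1N+0.35N\le N/2 .$$
Hence $I(\Sigma;\Lambda)\ge N/2$, and Lemma 5.3 gives
$$B\ge\frac{3N}{8m\rho^2}\ge\frac{sk}{16\rho^2}=\Omega(skM').\qquad∎$$

The proof still applies if the coordinator is given the anchors for free. When $t=0$, it also works with $m=25$, so every site other than the first holds only $O(k)$ points. These sites then output $O(k\log k)$ bits each, but in high dimension they must exchange $\Omega(k/\varepsilon^2)$ bits on average to do so.

## References

- [ABBWW19] P. Awasthi, A. Bakshi, M.-F. Balcan, C. White, D. Woodruff. Robust communication-optimal distributed clustering algorithms. ICALP 2019.
- [Ach03] D. Achlioptas. Database-friendly random projections. JCSS, 2003.
- [ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy, A. Sinop. The hardness of approximation of Euclidean $k$-means. SoCG 2015.
- [ADK09] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX 2009.
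- [BEL13] M.-F. Balcan, S. Ehrlich, Y. Liang. Distributed $k$-means and $k$-median clustering on general topologies. NeurIPS 2013.
- [BIPP17] S. Bandyapadhyay, T. Inamdar, S. Pai, S. Pemmaraju. Near-optimal clustering in the $k$-machine model. arXiv:1710.08381.
- [CEMMP15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC 2015.
- [Cla10] K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. ACM Transactions on Algorithms, 2010.
- [CSWZ16] J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. NeurIPS 2016.
- [CWWZ26] V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615.
- [HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
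- [IKI94] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
- [IW18] P. Indyk, T. Wagner. Approximate nearest neighbors in limited space. COLT 2018.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- [MMR19] K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. STOC 2019.
- [Zha15] Q. Zhang. On the communication complexity of distributed clustering. arXiv:1507.00026.

## A Deferred Proofs

*Proof of Lemma 4.1.* We may assume that $t<P$ and that the total weight is positive. Each site reports its total weight. The coordinator samples a site in proportion to these totals, and that site samples a point in proportion to its weight. The name of this point is announced to all sites. Public coins select $t-1$ further names uniformly without replacement.

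Call a name *small* if its share of the weight is below $10^{-5}\beta$. If the small names have total share at most $0.01$, the announced name alone suffices with probability $0.99$.

Otherwise $10^{-5}t=10^{-5}\beta P>0.01$, so the public coins select each name with probability $(t-1)/P\ge\beta/2$. Let $Y$ be the total share of the small names that they select. Then $\mathbb EY\ge\beta/200$. The selections are negatively correlated, so $\mathrm{Var}\,Y\le10^{-5}\beta\,\mathbb EY$. Chebyshev's inequality gives $\Pr[Y<\beta/400]\le0.008$. ∎

*Proof of Lemma 5.1.* Condition on $\Sigma$. Since $N\le sk/\varepsilon^2$, we have $\log(N+k)=O(L)$. The first three conditions comprise $O((N+k)^2)$ events. By Bernstein's inequality, each fails with probability at most $2\exp(-\Omega(\eta^2\rho^2d))\le2\exp(-\Omega(\eta^2K_0L))$. For large $K_0$, their total failure probability is at most $0.005$.

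For a fixed $T$, the vector $\sum_{x\in T}\xi_x$ has i.i.d. centered Gaussian coordinates of variance at most $|T|/d$. We use $\Pr[\chi_d^2>2d+3u]\le e^{-u}$ [LM00] with $u=|T|\ln(1000N)$. Except with probability $(1000N)^{-|T|}$,
$$\Big\|\sum_{x\in T}\xi_x\Big\|^2\le2|T|+\frac{3|T|^2\ln(1000N)}d\le2|T|+\eta\rho^2|T|^2 .$$
Summing over all nonempty $T$ adds at most $1/999$ to the failure probability. ∎
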